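\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}
\title{The sharp signal threshold for the oracle property in Cox's proportional hazards model with high-dimensional and correlated covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the non-zero coefficients of a sparse Cox model must be for the regression parameter and the cumulative baseline hazard function to be estimated as if the support were known. The individuals are i.i.d., and the $p$ covariates and the $l_1$ norm of the parameter are bounded. The covariates may be correlated and time-dependent. The dimension $p$ is polynomial in $n$, and the sparsity is at most $p^\alpha\le n^{1/5-\epsilon}$ with $0<\alpha<1/2$. The unknown information matrix has bounded eigenvalues, not less than a known $\kappa^2$, and its inverse has bounded absolute row sums. Let the non-zero coefficients be at least $a\kappa^{-1}\sqrt{\log p/n}$ in modulus. The oracle property is attainable uniformly over this class if $a>a_*$, and no estimator attains it if $a<a_*$. The constant $a_*$ is given by a planar obstacle problem. It is strictly smaller than $\sqrt2+\sqrt{2\alpha}$, which we prove to be the threshold for variable selection consistency over the same class. For every $a$, we also find the exponent of the minimax rate for the cumulative baseline hazard function.
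\end{abstract}

\section{Introduction}
Inference in the proportional hazards model of \cite{cox} rests on the maximum partial likelihood estimator of the regression parameter and the Breslow estimator of the cumulative baseline hazard function. For a fixed number $p$ of covariates, their joint limit law was derived by \cite{ag}.

When $p$ is large and at most $S$ coefficients are non-zero, the natural benchmark is the pair of oracle estimators, which are these two estimators computed on the true support. An estimator that is asymptotically equivalent to them is said to have the oracle property. For the regression parameter, this property was studied by \cite{fl} and \cite{bfj}; see also \cite{nishiyama}. For fixed $S$, \cite{fujimori} proposed to obtain it for the baseline hazard as well, by thresholding the Dantzig selector and refitting. The usual proof shows first that the support is recovered exactly. Debiased estimators \citep{fnl,ybs} need no selection, but their variance is that of the full model. Some lower bound on the signal is therefore expected to be necessary for uniform oracle behaviour; compare \cite{lp}. These works leave open how much signal is needed, and whether variable selection consistency is needed at all.

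In this paper, we answer both questions for the class of models in Section \ref{conditions}. In this class the individuals are i.i.d., the covariates are bounded, $p$ is polynomial in $n$, and $S=\lfloor p^\alpha\rfloor\le n^{1/5-\epsilon}$ with $0<\alpha<1/2$. The information matrix has bounded eigenvalues not less than $\kappa^2$, and its inverse has bounded absolute row sums. Suppose that the non-zero coefficients are at least $a\kappa^{-1}\sqrt{\log p/n}$ in modulus. We define a number $\rho(a)$ by an obstacle problem for subharmonic functions, let $a_*$ be the point where it crosses $\alpha/2$, and prove the following.
\begin{itemize}
\item If $a>a_*$, there are estimators of the regression parameter and the cumulative baseline hazard function with the oracle property (Theorems \ref{beta} and \ref{breslow}). If $a<a_*$, every estimator of the latter is worse than the oracle by a power of $n$ (Theorem \ref{lower}).
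\item For every $a>0$, the minimax rate for the cumulative baseline hazard function is $n^{-1/2}p^{\bar\rho(a)+o(1)}$, where $\bar\rho(a)$ is $\rho(a)$ truncated to $[\alpha/2,\alpha]$ (Theorems \ref{rate} and \ref{lower}).
\item The threshold for variable selection consistency is $\sqrt2+\sqrt{2\alpha}$ (Theorems \ref{selection} and \ref{noselection}), whereas by Proposition \ref{critical}
\[
\sqrt{2(1-\alpha)}+\frac{\sqrt\alpha}{5}\ \le\ a_*\ <\ \sqrt{2(1-\alpha)}+\frac{2\sqrt\alpha}{\pi}.
\]
\end{itemize}
For example, if $\alpha=1/6$, then $1.37<a_*<1.56$, while selection needs $a\ge1.99$. These thresholds are minimax over the class, so a particular design may be easier. We make no claim at equality, and we have no closed form for $a_*$.

Our estimator averages approximate refits over all submodels, with weights that may be negative. The weights come from nearly unbiased estimates of the inclusion indicators, and this lets us reproduce the oracle estimator under unknown correlations. The estimator is randomized and uses the constants defining the class. It is meant to show what is attainable, rather than to be a practical algorithm.

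The closest earlier results concern the Gaussian sequence model. In our scale, $\sqrt{2(1-\alpha)}$ and $\sqrt2+\sqrt{2\alpha}$ are its thresholds for almost full and exact recovery \citep{bnst}. \cite{ndaoud} proved that the oracle $l_2$ risk is attained above the first of them. The Breslow estimator is harder, because it involves a sum of the coefficients, in which the biases caused by missed variables accumulate. \cite{cct} found the minimax rate for such a sum without a signal condition. The related problem of counting non-zero means was studied by \cite{cjl} and, with oscillating kernels, by \cite{cv}. The use of convex duality and complex analysis in our lower bound follows \cite{pw}, who build on \cite{dl}.

Section 2 contains the model, the conditions and the obstacle problem. The regression parameter is treated in Section 3 and the cumulative baseline hazard function in Section 4. Section 5 gives the lower bounds.

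We write $\|v\|_q$ for the $l_q$ norm, $v_T$ for a sub-vector, and
\[
\|v\|_{(S)}:=\max_{|T|\le S}\|v_T\|_2 .
\]
For a matrix $A$, $\|A\|_\infty$ is its largest absolute entry and $\|A\|_{\rm r}$ its largest absolute row sum. We put $L:=\log p$. The relation $b_n\lesssim b_n'$ means that $b_n\le L^Cb_n'$ for large $n$. Positive constants $c,C$ may change from line to line and depend neither on $n$ nor on the law of the data. The symbols $o_p$, $O_p$ and the phrase ``with high probability'' (that is, tending to one) are uniform over the class under consideration.

\section{Preliminaries}
\subsection{Model setup}
We observe $n$ i.i.d.\ individuals on $[0,1]$. The $i$-th has a follow-up time $X_i$, a failure indicator $D_i$ and a predictable $\mathbb R^p$-valued covariate process $Z_i$. Put $N_i(t):=D_i1_{\{X_i\le t\}}$ and $Y_i(t):=1_{\{X_i\ge t\}}$. The model states that
\[
M_i(t):=N_i(t)-\int_0^tY_i(s)e^{\beta_0^\top Z_i(s)}d\Lambda_0(s)
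\]
is a martingale, where $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$. Let $T_0:=\{j;\beta_0^j\ne0\}$.

For a set $B$ of individuals, let $N_B:=\sum_{i\in B}N_i$ and, with $0/0:=0$,
\begin{gather*}
S_B^{(l)}(\beta,t):=\sum_{i\in B}Y_i(t)Z_i(t)^{\otimes l}e^{\beta^\top Z_i(t)},\qquad \bar Z_B:=S_B^{(1)}/S_B^{(0)},\\
U_B(\beta):=\frac1{|B|}\sum_{i\in B}\int_0^1\{Z_i(t)-\bar Z_B(\beta,t)\}dN_i(t),\qquad J_B:=-\nabla U_B,\\
\Lambda_B(\beta,t):=\int_0^t\frac{dN_B(s)}{S_B^{(0)}(\beta,s)},\qquad
H_B(\beta,t):=-\nabla\Lambda_B(\beta,t)=\int_0^t\bar Z_B\,d\Lambda_B .
\end{gather*}
The subscript $n$ refers to the whole sample. The population quantities are $s^{(l)}(t):=ES_{\{1\}}^{(l)}(\beta_0,t)$, $\bar z:=s^{(1)}/s^{(0)}$ and $H(t):=\int_0^t\bar z\,d\Lambda_0$. The efficient scores and the information matrix are
\[
\xi_i:=\int_0^1(Z_i-\bar z)dM_i,\qquad I:=E\xi_1^{\otimes2}=\int_0^1(s^{(2)}-s^{(0)}\bar z^{\otimes2})d\Lambda_0 .
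\]

\subsection{Regularity conditions and matrix conditions}\label{conditions}
Fix $\alpha\in(0,1/2)$, $\kappa>0$ and $K\ge3\max(\kappa^2,\kappa^{-2})$. The next condition is in force throughout.
\begin{assumption}\label{growth}
$S=\lfloor p^\alpha\rfloor$, and $\log n/\log p\to\nu$ for some $\nu\in(5\alpha,\infty)$.
\end{assumption}
The case $\nu<1$ gives $p\gg n$. The exponent $5$ is the one in the condition of \cite{fp} for the oracle property with a diverging dimension. With $\delta_n:=S/\sqrt n$, we have for large $n$
\begin{equation}\label{small}
\sqrt{nS}\,\delta_n^2+S\delta_n+S^{3/2}n^{-1/3}+S^{1/2}n^{-1/6}+Sn^{-1/4}\le p^{-c}.
\end{equation}
\begin{defi}
For $a>0$, $\cP_n(a)$ is the class of Cox models such that:
\begin{description}
\item[$(i)$] $\|Z_i(t)\|_\infty\le K$, $\|\beta_0\|_1\le K$, $\Lambda_0(1)\le K$ and $P(Y_i(1)=1)\ge1/K$;
\item[$(ii)$] the eigenvalues of $I$ lie in $[\kappa^2,K]$, and $\|I^{-1}\|_{\rm r}\le K$;
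\item[$(iii)$] $|T_0|\le S$, and $|\beta_0^j|\ge a\kappa^{-1}\sqrt{L/n}$ for every $j\in T_0$.
\end{description}
\end{defi}
The censoring may depend on the covariates, and no smoothness in $t$ is assumed. An estimator is defined arbitrarily when its defining problem has no solution.

\subsection{The oracle estimators}
The derivatives of $\log S_B^{(0)}$ in $\beta$ are cumulants of bounded variables. Hence the entries of $\bar Z_B$, $U_B$, $J_B$ and their first partial derivatives are always bounded by $C$.
\begin{lem}\label{conc}
Let $B$ be non-random.
\begin{description}
\item[$(i)$] Let $|B|\ge n/L$. With high probability, $CL/\sqrt{|B|}$ bounds
\[
\|U_B(\beta_0)\|_\infty,\quad\|J_B(\beta_0)-I\|_\infty,\quad\sup_t\|H_B(\beta_0,t)-H(t)\|_\infty ,
\]
and also $\|\bar Z_B(\beta_0,t)-\bar z(t)\|_\infty$ at all jump times of $N_B$. With high probability, the entries of $\Lambda_B$, $H_B$ and $\nabla H_B$ are bounded by $C$ for $\|\beta\|_1\le2K$.
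\item[$(ii)$] For any size of $B$, we have $EU_B(\beta_0)=0$, $\|EJ_B(\beta_0)-I\|_\infty\le C/|B|$ and $E\{|B|U_B^j(\beta_0)-\sum_{i\in B}\xi_i^j\}^2\le C$.
\end{description}
\end{lem}
\begin{proof}
$(i)$ Call $t$ bad if an entry of $|B|^{-1}S_B^{(l)}(\beta_0,t)-s^{(l)}(t)$, $l\le2$, exceeds $L/\sqrt{|B|}$ in modulus. By Hoeffding's inequality, a fixed $t$ is bad with probability at most $Cp^2e^{-cL^2}$. The set of bad times is predictable, so the expected number of jumps of $N_B$ in it is at most $Cnp^2e^{-cL^2}\to0$.

Since $s^{(0)}\ge c$, we may thus replace $|B|^{-1}S_B^{(l)}$ by $s^{(l)}$ in all four quantities, at a cost $CL/\sqrt{|B|}$. The first three become centred averages of bounded i.i.d.\ variables, and Hoeffding's inequality applies. For the supremum over $t$, apply it on a grid of $n$ intervals of equal $\Lambda_0$-mass, and to the number of failures in each interval. The last assertion holds when $\sum_{i\in B}Y_i(1)\ge|B|/(2K)$, which fails with probability at most $e^{-c|B|}$.

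$(ii)$ Each coordinate of $S_B^{(0)}(\bar Z_B-\bar z)$, evaluated at $\beta_0$, is a centred i.i.d.\ sum with variance at most $C|B|$. Splitting according to the last event gives
\[
E\int_0^1S_B^{(0)}(\bar Z_B^j-\bar z^j)^2d\Lambda_0\le C+C|B|e^{-c|B|}\le C.
\]
The claims follow from the identities
\begin{align*}
|B|U_B(\beta_0)&=\sum_{i\in B}\xi_i-\sum_{i\in B}\int_0^1(\bar Z_B-\bar z)dM_i,\\
|B|\{I-EJ_B(\beta_0)\}&=E\int_0^1S_B^{(0)}(\bar Z_B-\bar z)^{\otimes2}d\Lambda_0 .\qedhere
\end{align*}
\end{proof}

Let $\hat\beta^o$ maximize the partial likelihood among vectors supported on $T_0$, and let $\hat\Lambda^o:=\Lambda_n(\hat\beta^o,\cdot)$. Let $I^-$ be the $p\times p$ matrix whose $T_0\times T_0$ block is the inverse of that block of $I$, and whose other entries vanish. Put $\Xi_n:=n^{-1/2}\sum_{i=1}^n\xi_i$.
\begin{lem}\label{oracle}
With high probability, $\|\hat\beta^o-\beta_0\|_1\lesssim\delta_n$. Moreover, $\sqrt n(\hat\beta^o-\beta_0)=I^-\Xi_n+r_n$, where $r_n$ is supported on $T_0$ and $\|r_n\|_2=o_p(1)$. Uniformly in $t$,
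\[
\sqrt n\{\hat\Lambda^o(t)-\Lambda_0(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\int_0^t\frac{dM_i}{s^{(0)}}-H(t)^\top(I^-\Xi_n+r_n)+o_p(1)=O_p(\sqrt S).
\]
\end{lem}
\begin{proof}
Let $h$ be supported on $T_0$ with $\|h\|_2\le L^2\sqrt{S/n}$. By Lemma \ref{conc},
\[
\|U_n(\beta_0+h)-U_n(\beta_0)+Ih\|_\infty\lesssim\delta_n^2 .
\]
By (\ref{small}), $h^\top U_n(\beta_0+h)<0$ on the boundary of this ball, so concavity puts $\hat\beta^o-\beta_0$ inside it. Solving the score equation and using Lemma \ref{conc} $(ii)$ gives the first expansion.

Next, $\hat\Lambda^o$ differs from $\Lambda_n(\beta_0,\cdot)-H^\top(\hat\beta^o-\beta_0)$ by $\lesssim\delta_n^2$. With high probability, $\Lambda_n(\beta_0,t)-\Lambda_0(t)=\sum_i\int_0^tdM_i/S_n^{(0)}$, and Lenglart's inequality allows us to replace $S_n^{(0)}$ by $ns^{(0)}$. The final bound follows from Doob's inequality and $\sup_t|H(t)^\top I^-\Xi_n|\le\int_0^1|\bar z^\top I^-\Xi_n|d\Lambda_0$.
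\end{proof}

\subsection{The critical signal strength}
Write $z=x+iy$. Let $R_a:=\{x\in\mathbb R;|x|\ge a\}$, and let $d(z)$ be the distance from $z$ to $R_a$. We use standard facts on subharmonic functions, for which see \cite{ransford}.
\begin{defi}
Let $\mathcal U(a)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
\begin{equation}\label{obstacle}
u(z)\le\frac{|z|^2-1}2,\qquad u(z)\le\frac{d(z)^2-\alpha}2,\qquad u\le-\alpha\ \text{ on }R_a .
\end{equation}
Define
\begin{gather*}
\rho(a):=-\sup_{u\in\mathcal U(a)}\max_{0\le x\le a}u(x),\qquad a_*:=\inf\{a;\rho(a)\le\alpha/2\},\\
\bar\rho(a):=\max[\alpha/2,\min\{\rho(a),\alpha\}].
\end{gather*}
\end{defi}
The three constraints will correspond to the variance due to inactive covariates, the variance due to active ones, and the bias due to active ones. The constant $-1/2$ belongs to $\mathcal U(a)$, and $\rho$ is finite and non-increasing.

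We need the following estimate. Suppose that $u$ is subharmonic, that $u\le1-\alpha$ on the closed unit disc around a real $x_0$, and that $u\le-\alpha$ on $[x_0,x_0+1]$. Comparison with the harmonic function $-\alpha+2\re\{(x_0-z)^{1/3}\}$ on the slit disc gives
\begin{equation}\label{slit}
u(z)\le-\alpha+2|z-x_0|^{1/3},\qquad|z-x_0|\le1 .
\end{equation}
By this estimate and its mirror image, $\mathcal U(a)$ is the set of subharmonic minorants of the continuous function $Q:=\min(Q_0,Q_1)$, where
\[
Q_0:=\frac{|z|^2-1}2,\qquad Q_1:=\min\Big\{\frac{d^2-\alpha}2,\ -\alpha+2d^{1/3}+d^2\Big\}.
\]
In particular, $\mathcal U(a)$ has a largest element $u_a$, and $\rho(a)=-\max_{[0,a]}u_a$.

\begin{prop}\label{critical}
The function $\rho$ is left-continuous. We have $\rho(a)>\alpha/2$ for $a<a_*$ and $\rho(a)<\alpha/2$ for $a>a_*$. With $a_0:=\sqrt{2(1-\alpha)}$,
\[
a_0+\sqrt\alpha/5\le a_*<a_0+2\sqrt\alpha/\pi .
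\]
\end{prop}
\begin{proof}
\emph{Scaling.} For $\lambda<1$, the function $\lambda^2u_a(z/\lambda)-(1-\lambda^2)/2$ belongs to $\mathcal U(\lambda a)$. This gives left-continuity. The inequality for $a<a_*$ holds by definition.

For $a>a_*$, take $\lambda>1$ with $\rho(a/\lambda)\le\alpha/2$, and put
\[
u(z):=\lambda^2\Big\{u_{a/\lambda}(z/\lambda)+\frac\alpha2\Big\}-\frac\alpha2,\qquad
\tilde u(z):=\frac{y^2-\alpha}2+\frac{(a^2-x^2)_+^2}{8a^2}.
\]
Both functions are subharmonic and satisfy the second constraint in (\ref{obstacle}). The function $u$ satisfies the other two with a fixed margin, and $\tilde u$ violates them by a bounded amount. Hence $(1-\epsilon)u+\epsilon\tilde u\in\mathcal U(a)$ for small $\epsilon$. At some point of $[0,a)$ we have $u\ge-\alpha/2$, and there $\tilde u>-\alpha/2$. Thus $\rho(a)<\alpha/2$.

\emph{A comparison function.} We use the classical hodograph method. Put $h:=\sqrt\alpha$, $\ell:=2h/\pi$ and
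\[
\Omega:=\{|y|<h,\ x>-\ell+(2/\pi)\,y\,{\rm artanh}(y/h)\}.
\]
On the first quadrant, consider
\[
z(g):=\frac2\pi\Big(g\arctan\frac hg-h\Big)=-\frac2\pi\int_0^h\frac{s^2\,ds}{g^2+s^2}.
\]
It maps $(0,\infty)$, $i(h,\infty)$ and $i(0,h)$ bijectively onto $(-\ell,0)$, $(0,\infty)$ and the upper half of $\partial\Omega$, with $\im z(is)=s$ on the last piece. Its only singularity on the boundary is a logarithmic one at $ih$. By the argument principle, it is a conformal map onto $\Omega\cap\{y>0\}$.

With $g(z)$ its inverse, define $W(z):=y^2/2+\re\int_{-\ell}^zg$ on that set. Extend $W$ evenly in $y$, and by zero outside $\Omega$. In the upper half of $\Omega$, $\nabla W=(\re g,\ y-\im g)$. Hence $W$ and $\nabla W$ vanish on $\partial\Omega$, and $W$ is continuous, bounded and non-negative. On $(-\ell,0)$ we have $W_y=0$. On the upper side of $(0,\infty)$ we have $W_x=0$ and $W_y<0$. Therefore $\Delta W\le1_\Omega$ in the sense of distributions, with equality off $[0,\infty)$. Finally, $W(0)=-\int_0^\infty z(g)dg=h^2/2$, and $0<z'(g)\le1$ for $g>0$. Thus
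\[
W=\alpha/2\ \text{ on }[0,\infty),\qquad W(x)\ge(x+\ell)^2/2\ \text{ on }[-\ell,0].
\]

\emph{The upper bound.} Let $a=a_0+\ell$. Let $w(x)$ equal $(x^2-1)/2$ on $[0,a_0/2]$, $-\{(x-a_0)^2+\alpha\}/2$ on $[a_0/2,a_0]$, and $-\alpha/2$ on $[a_0,\infty)$. This function is $C^1$, and the properties of $W$ show that
\[
u(z):=y^2/2+w(|x|)-W(z-a)-W(-z-a)
\]
belongs to $\mathcal U(a)$, with $u(a_0)=-\alpha/2$. No constraint is active near $a_0$, and $\Delta u=1$ between the line $x=a_0$ and the curve $a+\partial\Omega$. Replacing $u$ by its Poisson integral in a small disc around $a_0$ therefore keeps it in $\mathcal U(a)$ and strictly increases $u(a_0)$. So $\rho(a)<\alpha/2$, and left-continuity gives $a_*<a$.

\emph{The lower bound.} Let $a=a_0+h/5$, $\tau:=(a^2+a_0^2)/(2a)$ and $\delta:=a-\tau\in(0,h/5)$. On $\{x\ge0\}$ define
\[
V(z):=\begin{cases}(|z|^2-1)/2,&x\le\tau/2,\\ \{y^2-(x-\tau)^2-\alpha\}/2+\delta^2/4,&\tau/2\le x\le a-\delta/2,\\ \{d(z)^2-\alpha\}/2,&x\ge a-\delta/2.\end{cases}
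\]
Since $\tau^2-\delta^2=a_0^2$, $V$ is $C^1$, and $\Delta V\le2$. In the middle strip $V$ is harmonic and $u_a-V$ is bounded above. The Phragm\'en--Lindel\"of principle gives $u_a\le V$.

The function $u_a(z)-V(z)+W(\sqrt2(z-a))$ is subharmonic and bounded above in $(a+\Omega/\sqrt2)\setminus[a,\infty)$. It is non-positive on the boundary, and hence inside. Consequently,
\[
u_a(a-s)\le V(a-s)-(\sqrt2h/\pi-s)_+^2,\qquad0\le s\le a.
\]
If $s\ge7\delta/4$, then $V(a-s)<-\alpha/2$. Otherwise, $\sqrt2h/\pi-s>h/10>\delta/2$, while $V(a-s)\le-\alpha/2+\delta^2/4$. Thus $u_a<-\alpha/2$ on $[0,a]$, which gives $a_*\ge a$.
\end{proof}

\subsection{The weight function}
Define the Gaussian smoothing operator
\[
\cT f(x):=\sqrt{L/(2\pi)}\int f(w)p^{-(w-x)^2/2}dw .
\]
The next lemma gives a nearly unbiased estimate of $1_{\{x\ne0\}}$ for $x\in\{0\}\cup R_a$, based on one observation from $N(x,1/L)$.
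\begin{lem}\label{weight}
Let $\rho>\rho(a)$ and $r\in\mathbb N$. There are real functions $\phi$ and $\psi=1-\phi$, depending on $p$, such that for each fixed $m\ge0$ and all large $p$:
\begin{description}
\item[$(i)$] $\psi(w)=\int e^{i\omega w}\hat\psi(\omega)d\omega$, where $\int e^{|\omega|}|\hat\psi(\omega)|d\omega\le p^C$;
\item[$(ii)$] $|(\cT\phi)^{(m)}(0)|\le p^{\rho}1_{\{m>r\}}$ and $|(\cT\phi^2)^{(m)}(0)|\le p^{2\rho-1}$;
\item[$(iii)$] $|(\cT\psi^s)^{(m)}(x)|\le p^{s\rho-\alpha}/(1+x^2)$ for $s=1,2$ and all $x\in R_a$.
\end{description}
\end{lem}
\begin{proof}
We use the following case of the extension theorem of \cite{ot}. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(x_0)>-\infty$, there is an entire $f$ with
\[
|f(x_0)|^2=e^{\varphi(x_0)},\qquad\int_{\mathbb C}|f|^2e^{-\varphi}(1+|z-x_0|^2)^{-2}dx\,dy\le C,
\]
where $C$ is absolute. Take $\varphi=(1-\epsilon)Lu_a$ for a small $\epsilon>0$, and let $x_0$ maximize $u_a$ on $[0,a]$.

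On the disc of radius $L^{-3}(1+|z|)^{-1}$ around $z$, $Q$ varies by $O(1/L)$. The sub-mean inequality gives $|f(z)|^2\le CL^6(1+|z|)^6p^{(1-\epsilon)Q(z)}$. The odd entire function
\[
\Psi(z):=z^{2r+1}p^{-\epsilon z^2/4}\{f(z)\overline{f(\bar z)}+f(-z)\overline{f(-\bar z)}\}
\]
is non-negative on $[0,\infty)$. Since $Q\ge(y^2-1)/2$, we have for large $p$
\[
|\Psi(z)|\le p^{Q(z)+\epsilon-\epsilon|z|^2/5}.
\]
By upper semicontinuity, $u_a\le u_a(x_0)+\epsilon$ on a fixed disc around $x_0$. On a smaller disc, $|f|$ and $|f'|$ are therefore at most $C_\epsilon p^{\epsilon/2}|f(x_0)|$. Thus $|f|\ge|f(x_0)|/2$ on $[x_0,x_0+p^{-\epsilon}]$, and $\int_0^\infty\Psi\ge p^{-\rho(a)-C\epsilon}$, with $C$ independent of $\epsilon$.

Put $F(z):=\int_0^z\Psi/\int_0^\infty\Psi$. This function is even and vanishes at $0$ to order at least $2r+2$. Fix $\rho'\in(\rho(a),\rho)$ and take $\epsilon$ small. Integrating $\Psi$ along $[0,z]$, and along the horizontal ray from $z$ away from the imaginary axis, gives respectively
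\begin{equation}\label{F}
|F(z)|\le p^{\rho'+Q_0(z)-\epsilon|z|^2/6},\qquad|1-F(z)|\le p^{\rho'+Q_1(z)-\epsilon|z|^2/6}.
\end{equation}
Define
\begin{equation}\label{inverse}
\psi(w):=\sqrt{L/(2\pi)}\int\{1-F(x+iy)\}p^{(x+iy-w)^2/2}dy .
\end{equation}
By (\ref{F}), the integral converges and does not depend on $x$. The same formula with $F$ in place of $1-F$ gives $\phi$.

Taking $x=w$ and shifting contours shows that $\hat\psi(\omega)$ is $e^{\omega^2/(2L)}$ times the Fourier transform of $1-F$. Hence $\cT\phi=F$. Computing that transform on the line $y=-\omega/L$, and using $Q_1\le(a^2+y^2)/2$, gives $|\hat\psi(\omega)|\le p^Ce^{-\epsilon\omega^2/(6L)}$. This proves $(i)$. The bounds for $\cT\phi$ and $\cT\psi$ follow from (\ref{F}) and Cauchy's estimates on discs of radius $L^{-3}$.

For the squares, take $x=w/2$ in the formula for $\phi$. In (\ref{inverse}), take $x$ midway between $w$ and a nearest point of $R_a$. We obtain
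\[
\phi(w)^2\le Cp^{2\rho'-1+w^2/2}e^{-w^2},\qquad\psi(w)^2\le Cp^{2\rho'-\alpha+d(w)^2/2}e^{-w^2}.
\]
Insert these in the general bound
\[
|(\cT f)^{(m)}(x)|\le C_mL^{m+1}\int(1+|w-x|)^m|f(w)|p^{-(w-x)^2/2}dw .
\]
This gives $(ii)$. For $x\in R_a$ we have $d(w)\le\min(a,|w-x|)$, so that $p^{\{d(w)^2-(w-x)^2\}/2}\le Ce^{-(w-x)^2/2}$. This gives $(iii)$.
\end{proof}
\begin{rem}
Suppose that $0\le\phi\le1$ and $\rho\le\alpha/2$. Then the test $1_{\{\phi>1/2\}}$ of $N(0,1/L)$ against $N(a,1/L)$ has errors at most $4p^{\alpha-1}$ and $2p^{-\alpha/2}$. The Neyman--Pearson lemma forces $a\ge a_0+\sqrt\alpha$. Near $a_*$, the function $\phi$ must therefore take values outside $[0,1]$.
\end{rem}

\section{The estimator for the regression parameter}
\subsection{The Dantzig selector and its one-step correction}
Set aside a pilot sample $B_0$ with $n/L\le|B_0|\le2n/L$, such that the remaining $n_1$ individuals split into blocks of size $\lfloor n^{1/3}\rfloor$. Let $\bar U$ be the average of $U_B$ over these blocks. The pilot estimator is the Dantzig selector \citep{ct,afl},
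\[
\tilde\beta\in\arg\min\{\|\beta\|_1;\ \|U_{B_0}(\beta)\|_\infty\le\gamma_n\},\qquad\gamma_n:=L^2/\sqrt n .
\]
Let $\Theta$ minimize $\|\Theta J_{B_0}(\tilde\beta)-\Id\|_\infty$ among symmetric matrices with eigenvalues in $[0,\kappa^{-2}]$ and $\|\Theta\|_{\rm r}\le K$. This is a variant of the estimator of \cite{cll}, which \cite{ybs} applied to Cox's model. Put
\begin{gather*}
\check\beta:=\tilde\beta+\Theta\bar U(\tilde\beta),\qquad\Gamma:=\kappa^2\Theta,\qquad\sigma:=\kappa^{-1}\sqrt{L/n_1},\\
\theta:=\beta_0/\sigma,\qquad\check\theta:=\check\beta/\sigma,\qquad\zeta:=\check\theta+G,
\end{gather*}
where, given the data, $G$ is drawn from $N(0,(\Id-\Gamma)/L)$. Adding noise to remove correlation is the whitening device of \cite{lf}. We write $\tilde E$ for expectation given the pilot sample, and $\Xi:=n_1^{-1/2}\sum_{i\notin B_0}\xi_i$.

\begin{lem}\label{pilot}
There are $c_0>0$ and an event $\mathcal G_n$ of high probability, determined by the pilot sample, on which the following hold for large $n$.
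\begin{description}
\item[$(i)$] $\|\tilde\beta-\beta_0\|_1+\|\Theta I-\Id\|_\infty+\|\Theta-I^{-1}\|_\infty\lesssim\delta_n$.
\item[$(ii)$] $\sqrt{n_1}(\check\beta-\beta_0)=\Theta\Xi+R$, where $\max_j\tilde ER_j^2\le p^{-c}/S$.
\item[$(iii)$] Fix $N$. Let $V$ be a set of at most $N$ indices, and let $\Pi$ be a product of zero, one or two coordinates of $\check\theta-\theta$. The entire function
\[
\chi(\lambda):=e^{-\lambda^\top\lambda/(2L)}\tilde E[\Pi\exp\{\lambda^\top(\zeta-\theta)_V\}],\qquad\lambda\in\mathbb C^V,
\]
satisfies $|\chi(\lambda)|\le C_N(1+\|\lambda\|_\infty)^2$ for $\|\lambda\|_\infty\le p^{c_0}$.
\end{description}
\end{lem}
\begin{proof}
Let $\mathcal G_n$ be the event of Lemma \ref{conc} $(i)$ for $B_0$, and let $h:=\tilde\beta-\beta_0$.

$(i)$ The argument for $h$ is the usual one; compare \cite{huang}. Since $\beta_0$ is feasible, $\|\tilde\beta\|_1\le K$ and $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1$. Hence $\|h\|_1^2\le4S\|h\|_2^2$. Between $\beta_0$ and $\tilde\beta$, the weights in each risk set change by bounded factors, and so do the weighted variances. Thus
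\[
2\gamma_n\|h\|_1\ge h^\top\{U_{B_0}(\beta_0)-U_{B_0}(\tilde\beta)\}\ge c\,h^\top J_{B_0}(\beta_0)h\ge c\Big(\frac{\kappa^2}{4S}-\gamma_n\Big)\|h\|_1^2 .
\]
So $\|h\|_1\lesssim\delta_n$ and $\|J_{B_0}(\tilde\beta)-I\|_\infty\lesssim\delta_n$. The bounds for $\Theta$ follow because $I^{-1}$ is a candidate in its definition and $\Theta-I^{-1}=(\Theta I-\Id)I^{-1}$.

$(ii)$ In each block, $U_B(\tilde\beta)=U_B(\beta_0)-J_B(\beta_0)h+O(\|h\|_1^2)$ entrywise. By Lemma \ref{conc} $(ii)$ and part $(i)$,
\[
|\tilde ER_j|\lesssim\sqrt n(\delta_n^2+\delta_nn^{-1/3}).
\]
Each coordinate of $|B|U_B(\tilde\beta)-\sum_{i\in B}\xi_i$ has $L^2$ norm at most $C(1+|B|\|h\|_1)$. The blocks are independent, so the conditional standard deviation of $R_j$ is $\lesssim n^{-1/6}+n^{1/6}\delta_n$. Now use (\ref{small}).

$(iii)$ By $(i)$ and $(ii)$, the following hold entrywise up to $O(p^{-c})$: the mean of $\check\theta$ is $\theta$, its covariance is $\Gamma/L$, and the covariance of $\zeta$ is $\Id/L$. Moreover, $\check\theta-\tilde E\check\theta$ is a sum of independent centred vectors with entries bounded by $Cn^{-1/6}$. For a centred complex variable $A$ with $|A|\le1/2$, we have $\log Ee^A=EA^2/2+O(E|A|^3)$. Summing over the blocks, for a small $c_0$ not depending on $N$, we obtain
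\[
\tilde E\exp\{\lambda^\top(\zeta-\theta)_V+\lambda_1'(\check\theta_j-\theta_j)+\lambda_2'(\check\theta_{j'}-\theta_{j'})\}=\exp\Big\{\frac{\lambda^\top\lambda}{2L}+O_N(1)\Big\}
\]
whenever $\|\lambda\|_\infty\le p^{c_0}$ and $\|\lambda'\|_\infty\le(1+\|\lambda\|_\infty)^{-1}$. Cauchy's estimate in $\lambda'$ gives the claim.
\end{proof}

\subsection{The variable selection consistency}
\begin{thm}\label{selection}
Let $a>\sqrt2+\sqrt{2\alpha}$ and $\tau\in(\sqrt2,a-\sqrt{2\alpha})$. Under Assumption \ref{growth}, $\hat T_n:=\{j;|\zeta_j|>\tau\}$ satisfies $\inf_{P\in\cP_n(a)}P(\hat T_n=T_0)\to1$.
\end{thm}
\begin{proof}
On $\mathcal G_n$, Lemma \ref{pilot} $(iii)$ with $\lambda=\pm Lw$ bounds the conditional probability of $|\zeta_j-\theta_j|>w$ by $p^{-w^2/2+o(1)}$ for each fixed $w>0$. The probability of an error is thus at most $p^{1-\tau^2/2+o(1)}+p^{\alpha-(a-\tau)^2/2+o(1)}+o(1)$.
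\end{proof}

\subsection{The oracle property of a signed model average}
Identify a submodel with its indicator $\eta\in\{0,1\}^p$, and for $k\ge0$ put
\[
A_k(\eta):=\diag(\eta)\{\Id-\Gamma\diag(1-\eta)\}^k .
\]
For large $k$, $A_k(\eta)\check\beta$ plays the role of the refit on that submodel.

Fix $\rho>\max\{\rho(a),0\}$. By left-continuity, $\rho>\rho(a')$ for some $a'<a$, and $\theta_j\in R_{a'}$ for $j\in T_0$ and large $n$. Take $\phi$ from Lemma \ref{weight} for $a'$, $\rho$ and an integer $r$ with $c_0(r-1)\ge1$. Our estimator is
\begin{equation}\label{estimator}
\hat\beta^{(k)}:=\sum_{\eta\in\{0,1\}^p}\Big[\prod_{j=1}^p\phi(\zeta_j)^{\eta_j}\{1-\phi(\zeta_j)\}^{1-\eta_j}\Big]A_k(\eta)\check\beta .
\end{equation}
Let $\eta^0$ be the indicator of $T_0$, and let $e_l:=\phi(\zeta_l)-\eta_l^0$. Put $\pi_l:=p^{-\alpha}$ for $l\in T_0$ and $\pi_l:=p^{-1}$ otherwise. The $\zeta_l$ are neither Gaussian nor independent, and there may be far more than $n$ of them. Nevertheless, the mixed moments of the $e_l$ obey product bounds.

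\begin{lem}\label{moments}
Let $V$ and $\Pi$ be as in Lemma \ref{pilot} $(iii)$, and let $s_l\in\{1,2\}$. On $\mathcal G_n$, for large $n$,
\[
\Big|\tilde E\Big[\Pi\prod_{l\in V}e_l^{s_l}\Big]\Big|\le C_N\prod_{l\in V}\frac{p^{s_l\rho}\pi_l}{1+\theta_l^2}.
\]
\end{lem}
\begin{proof}
Write $e_l^{s_l}=f_l(\zeta_l)$, where $f_l$ is one of $\phi,\phi^2,-\psi,\psi^2$. By Lemma \ref{weight} $(i)$, $f_l(w)=\int e^{i\omega w}\mu_l(d\omega)$ with $\int e^{|\omega|}d|\mu_l|\le p^C$. The expectation equals
\[
\int e^{i\omega^\top\theta_V-\|\omega\|_2^2/(2L)}\chi(i\omega)\prod_{l\in V}\mu_l(d\omega_l).
\]
Cauchy's estimates with radii $1$ and $p^{c_0}$ show that the Taylor coefficients of $\chi$ satisfy $|\chi_m|\le C_Np^{-c_0(|m|-2)_+}$, where $m=(m_l)_{l\in V}$.

Replace $\chi$ by its Taylor polynomial of degree $M$. The error from $\|\omega\|_\infty\le L^2$ is $\lesssim p^{CN-c_0(M-1)}$. Outside this cube, the original integrand is bounded by $\tilde E|\Pi|\le C$ and the new one by a polynomial, so both contributions are smaller than every power of $1/p$. Since $|\theta_l|\le p^C$, the asserted bound is at least a fixed power of $1/p$. A large fixed $M$ therefore makes the error negligible. What remains is
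\[
\sum_{|m|\le M}\chi_m\prod_{l\in V}(\cT f_l)^{(m_l)}(\theta_l).
\]
Lemma \ref{weight} gives the required bound for every factor except those with $f_l=\phi$. Suppose that there are $q\ge1$ of these. Each is at most $p^\rho$ and vanishes unless $m_l>r$. In a non-zero term, therefore, $|\chi_m|\le C_Np^{-c_0q(r-1)}\le C_Np^{-q}$. This supplies the missing factors $\pi_l$.
\end{proof}

Put $\beta^*:=\beta_0+n_1^{-1/2}I^-\Xi$.
\begin{prop}\label{risk}
Suppose that $\rho\le\alpha/2$ or $k=0$. On $\mathcal G_n$, for $n$ large depending on $k$, every $v\in\mathbb R^p$ satisfies
\[
n\tilde E\{v^\top(\hat\beta^{(k)}-\beta^*)\}^2\le\big\{C_k(Lp^{2\rho-\alpha}+p^{-c})+C(1-\kappa^2/K)^{2k}\big\}\|v\|_{(S)}^2 ,
\]
where $C$ does not depend on $k$.
\end{prop}
\begin{proof}
Assume $\|v\|_{(S)}=1$ and write $A:=A_k(\eta^0)$.

\emph{Step 1: replacing the weights by the true model.} For a path $\gamma=(j_0,\dots,j_q)$ with $0\le q\le k$, put $c_\gamma:=(-1)^q\binom kqv_{j_0}\Gamma_{j_0j_1}\cdots\Gamma_{j_{q-1}j_q}$. For $\eta\in\{0,1\}^p$,
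\[
v^\top A_k(\eta)\check\theta=\sum_\gamma c_\gamma\,\check\theta_{j_q}\,\eta_{j_0}\prod_{l\in\{j_1,\dots,j_q\}}(1-\eta_l),
\]
where we omit paths that return to $j_0$ and count each $l$ only once. The right-hand side is affine in each $\eta_l$. Hence $v^\top\hat\beta^{(k)}/\sigma$ is its value at $\eta_l=\phi(\zeta_l)=\eta_l^0+e_l$. Expanding the products, we get
\[
R':=v^\top(\hat\beta^{(k)}-A\check\beta)/\sigma=\sum_\gamma c_\gamma\sum_V\pm\check\theta_{j_q}\prod_{l\in V}e_l .
\]
Here $V$ runs over at most $2^{k+1}$ non-empty sets of vertices of $\gamma$. If $\theta_{j_q}\ne0$, each of these sets contains $j_q$. This is clear for $q=0$, and for $q\ge1$ it holds because $1-\eta^0_{j_q}=0$.

Multiply two such terms, write $\check\theta=\theta+(\check\theta-\theta)$, and apply Lemma \ref{moments}. Its denominators absorb the factors $\theta_{j_q}$. The expectation of the product, without $c_\gamma c_{\gamma'}$, is at most
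\[
C_k\prod_{l\in V\cap V'}p^{2\rho}\pi_l\prod_{l\in V\triangle V'}p^\rho\pi_l
\le C_kp^{2\rho}\Big(\sum_{l\in\gamma\cap\gamma'}\pi_l+\sum_{l\in\gamma}\pi_l\sum_{l'\in\gamma'}\pi_{l'}\Big)
\]
in modulus. For this inequality, note that all factors are at most one if $\rho\le\alpha/2$, and that $V,V'$ are singletons if $k=0$. Let $u_l:=\sum_{\gamma\ni l}|c_\gamma|$. Since $\sum_l\pi_l\le2$,
\[
\tilde ER'^2\le C_kp^{2\rho}\sum_l\pi_lu_l^2\le C_kp^{2\rho-\alpha}\|u\|_{(S)}^2 .
\]
With absolute values taken entrywise, $u\le C_k\sum_{q\le k}|\Gamma|^q|v|$. For $|T|\le S$ and any vector $w$, the Cauchy--Schwarz inequality gives
\[
\sum_{l\in T}(|\Gamma|w)_l^2\le\|\Gamma\|_{\rm r}\sum_jw_j^2\sum_{l\in T}|\Gamma_{lj}|\le\|\Gamma\|_{\rm r}^2\|w\|_{(S)}^2,
\]
because the inner sums are at most $\|\Gamma\|_{\rm r}$ and add up to at most $S\|\Gamma\|_{\rm r}$. Hence $\|u\|_{(S)}\le C_k$, and $n\sigma^2\tilde ER'^2\le C_kLp^{2\rho-\alpha}$.

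\emph{Step 2: the true model.} Since $A\beta_0=\beta_0$, we have $\sqrt{n_1}(A\check\beta-\beta_0)=A\Theta\Xi+AR$. As $\|A^\top v\|_1\le C_k\sqrt S$, Lemma \ref{pilot} $(ii)$ gives $\tilde E(v^\top AR)^2\le C_kp^{-c}$.

Let $A_0$ be $A$ with $\Gamma$ replaced by $\Gamma_0:=\kappa^2I^{-1}$. Each column of $\Theta-I^{-1}$ has squared $l_2$ norm at most $2K\|\Theta-I^{-1}\|_\infty$. Thus $\|(\Theta-I^{-1})w\|_2\lesssim\sqrt{\delta_n}\|w\|_1$. All factors of $A$ and $A_0$ are bounded on $l_1$ and on $l_2$, as are their transposes. Replacing the factors one at a time gives
\[
\|\Theta A^\top v-I^{-1}A_0^\top v\|_2\lesssim C_k\sqrt{S\delta_n}.
\]
The covariance of $\Xi$ is $I$. By (\ref{small}), we may therefore replace $A\Theta\Xi$ by $A_0I^{-1}\Xi$.

Let $D:=\diag(1-\eta^0)$. Write $I^{-1}\Xi=I^-\Xi+\Gamma_0w$, where $w:=\kappa^{-2}(\Xi-II^-\Xi)$. The vector $w$ vanishes on $T_0$, and its covariance is at most $\kappa^{-4}K\,\Id$. By induction on $k$,
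\[
A_0I^{-1}\Xi=I^-\Xi+(\Id-D)\Gamma_0(D-D\Gamma_0D)^kw .
\]
The operator norm of $D-D\Gamma_0D$ is at most $1-\kappa^2/K$. This completes the proof.
\end{proof}

When $a>a_*$, Proposition \ref{critical} allows us to take $\rho<\alpha/2$. Let $k_n\to\infty$ so slowly that Proposition \ref{risk} applies with $k=k_n$ and the factor in braces tends to zero. This choice does not depend on the law in $\cP_n(a)$. Put $\hat\beta_n:=\hat\beta^{(k_n)}$.

\begin{thm}\label{beta}
Let Assumption \ref{growth} hold and $a>a_*$. Uniformly over $\cP_n(a)$ and over non-random $v\ne0$,
\[
\sqrt n\,v^\top(\hat\beta_n-\hat\beta^o)=o_p(\|v\|_{(S)}).
\]
If $\|v\|_{(S)}=O(\|v_{T_0}\|_2)$, in particular if $v$ is supported on $T_0$, then
\[
\frac{\sqrt n\,v^\top(\hat\beta_n-\beta_0)}{(v^\top I^-v)^{1/2}}\to^dN(0,1).
\]
\end{thm}
\begin{proof}
By Lemma \ref{oracle},
\begin{equation}\label{star}
\sqrt n(\beta^*-\hat\beta^o)=I^-(\sqrt{n/n_1}\,\Xi-\Xi_n)-r_n .
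\end{equation}
The first term is centred, with covariance $(n/n_1-1)I^-=O(1/L)I^-$. Together with Proposition \ref{risk}, this gives the first claim. The summands of $v^\top I^-\Xi_n$, divided by its standard deviation, are bounded by $C\sqrt{S/n}$. Lindeberg's theorem gives the second claim.
\end{proof}

\section{The estimator for the cumulative baseline hazard function}
The vector $\hat\beta_n$ need not be sparse, so we use it in a linearized Breslow estimator:
\begin{equation}\label{Lambda}
\hat\Lambda(t):=\Lambda_n(\tilde\beta,t)-\tilde H(t)^\top(\hat\beta_n-\tilde\beta),\qquad\tilde H(t):=H_{B_0}(\tilde\beta,t).
\end{equation}
Put
\[
b_n:=1+\sup_t\|\bar z(t)\|_{(S)}\le1+K\sqrt S,\qquad V_n(t):=\int_0^t\frac{d\Lambda_0}{s^{(0)}}+H(t)^\top I^-H(t).
\]
The second quantity is the variance of \cite{ag} for the model with known support.
\begin{thm}\label{breslow}
Let Assumption \ref{growth} hold and $a>a_*$. Uniformly over $\cP_n(a)$,
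\[
\sqrt n\sup_{t\in[0,1]}|\hat\Lambda(t)-\hat\Lambda^o(t)|=o_p(b_n).
\]
If $V_n(t)\ge cb_n^2$, then $\sqrt{n/V_n(t)}\{\hat\Lambda(t)-\Lambda_0(t)\}\to^dN(0,1)$.
\end{thm}
When $\Lambda_0(t)\ge c$, the last condition holds if $b_n$ is bounded. It also holds if $|T_0|\ge cS$ and $\bar z^j\ge c$ for $j\in T_0$, as is typical for non-negative covariates.
\begin{proof}
With high probability, $\tilde\beta$, $\beta^*$ and $\hat\beta^o$ are within $\lesssim\delta_n$ of $\beta_0$ in $l_1$. By Lemma \ref{conc}, both $\tilde H$ and $H_n(\beta,\cdot)$ are then uniformly within $\lesssim\delta_n$ of $H$, for $\beta$ between $\tilde\beta$ and $\hat\beta^o$. Taylor's formula and (\ref{small}) give, uniformly in $t$,
\begin{equation}\label{decomp}
\hat\Lambda(t)-\hat\Lambda^o(t)=-\tilde H(t)^\top(\hat\beta_n-\beta^*)-H(t)^\top(\beta^*-\hat\beta^o)+o_p(n^{-1/2}).
\end{equation}
The supremum of the modulus of the first term is at most
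\[
\int_0^1|\bar Z_{B_0}(\tilde\beta,s)^\top(\hat\beta_n-\beta^*)|\,d\Lambda_{B_0}(\tilde\beta,s).
\]
The measure and the vectors $\bar Z_{B_0}(\tilde\beta,s)$ are determined by the pilot sample. On $\mathcal G_n$, the measure has mass at most $C$, and $\|\bar Z_{B_0}(\tilde\beta,s)\|_{(S)}\le b_n$ at its atoms. By Proposition \ref{risk}, the conditional expectation of the integral is $o(b_n/\sqrt n)$.

The second term is bounded by $\int_0^1|\bar z^\top(\beta^*-\hat\beta^o)|d\Lambda_0$, which is $o_p(b_n/\sqrt n)$ by (\ref{star}). This proves the first claim.

The variables $\int_0^tdM_i/s^{(0)}$ and $\xi_i$ are uncorrelated. Hence the i.i.d.\ sum in Lemma \ref{oracle} has variance $V_n(t)$. Its summands are bounded by $Cb_n\sqrt{S/n}$, so Lindeberg's theorem gives the second claim.
\end{proof}

\begin{thm}\label{rate}
Let Assumption \ref{growth} hold, $a>0$ and $\rho>\bar\rho(a)$. There is an estimator with $\sup_t|\hat\Lambda(t)-\Lambda_0(t)|=o_p(p^\rho/\sqrt n)$ uniformly over $\cP_n(a)$.
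\end{thm}
\begin{proof}
If $\rho>\alpha$, use $\Lambda_n(\tilde\beta,\cdot)$, whose error is $\lesssim\delta_n$ with high probability. Otherwise, choose $\rho_1$ with $\max\{\rho(a),\alpha/2\}<\rho_1<\rho$. Build $\phi$ for $\rho_1$, and use $\hat\beta^{(0)}$ in (\ref{Lambda}). Formula (\ref{decomp}) remains valid. The preceding proof, with Proposition \ref{risk} for $k=0$, bounds it by $O_p(\sqrt Lp^{\rho_1}/\sqrt n)$. The error of $\hat\Lambda^o$ is $O_p(\sqrt{S/n})$ by Lemma \ref{oracle}.
\end{proof}

\section{The lower bounds}
\subsection{The least favourable perturbation}
Put $a_p:=a(1+1/L)$ and $A_p:=\{x\in\mathbb R;a_p\le|x|\le L\}$. Let $d_p$ be the distance to $A_p$, and let
\[
m(w):=\max\{1-w^2/2,\ \alpha-d_p(w)^2/2\}.
\]
We write $\|\cdot\|$ for the total variation norm of a measure.
\begin{lem}\label{dual}
Let $\alpha/2<\rho<\min\{\rho(a),\alpha\}$. There is $\epsilon>0$ such that, for large $p$, some odd and finitely supported signed measure $\Delta$ on $A_p$ satisfies
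\[
\|\Delta\|\le p^{\alpha-\epsilon},\qquad\int x\,d\Delta\ge p^\rho,\qquad\Big|\int p^{-(w-x)^2/2}\Delta(dx)\Big|\le p^{m(w)/2-\epsilon}\quad(w\in\mathbb R).
\]
\end{lem}
\begin{proof}
Choose $\epsilon$ with $\rho':=\rho+\epsilon<\min\{\rho(a),\alpha\}$, and suppose that the claim fails along a sequence of $p$. Embed the odd, finitely supported measures in $l_1(A_p)\times C_0(\mathbb R)$, with the maximum of the two norms, by
\[
\Delta\mapsto\Big(p^{-\alpha}\Delta,\ w\mapsto\int p^{-(w-x)^2/2-m(w)/2}\Delta(dx)\Big).
\]
On the image, the functional $\int x\,d\Delta$ has norm at most $p^{\rho'}$. Extend it by the Hahn--Banach theorem, represent it by the Riesz theorem, and evaluate it at the difference of the unit masses at $x$ and $-x$. We obtain a signed measure $\mu$ with $\|\mu\|\le p^{\rho'}$ such that the odd part $F$ of the entire function $z\mapsto\int p^{-(w-z)^2/2-m(w)/2}\mu(dw)$ satisfies
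\[
|F(x)-x|\le p^{\rho'-\alpha},\qquad x\in A_p .
\]
Since $\sup_w\{(w-x')^2/4-(w-x)^2/2\}=(x-x')^2/2$ and $\rho'>\alpha/2$, we also have
\[
|F(z)|\le p^{\rho'+Q_0(z)},\qquad|F(z)-z|\le(1+|z|)p^{\rho'+\{d_p(z)^2-\alpha\}/2}.
\]
By (\ref{slit}), $L^{-1}\log|F(z)-z|-\rho'\le Q_1(z)+o(1)$ locally uniformly. The functions $F(z)$ and $F(z)-z$ have the same second derivative. Cauchy's estimates on discs of radius $1/L$ therefore give
\[
u^{(p)}:=L^{-1}\log|F''|-\rho'\le Q+o(1)
\]
locally uniformly.

On the other hand, $F(0)=0$ and $F(a_p)\to a$, while $F'(0)\to0$ because $\rho'<1/2$. By Taylor's formula, $|F''(x_p)|\ge1/a$ for some $x_p\in[0,a_p]$ and large $p$. Pass to a subsequence with $x_p\to x_0\in[0,a]$. Let $u$ be the decreasing limit, as $p_0\to\infty$, of the upper semicontinuous regularizations of $\sup_{p\ge p_0}u^{(p)}$. Then $u(x_0)\ge-\rho'$, $u$ is subharmonic, and $u\le Q$. This contradicts $\rho'<\rho(a)$.
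\end{proof}

\subsection{A submodel with binary covariates}
Let $q_0:=1-e^{-1}$, and let $\varepsilon_i^j$ be independent random signs. Take the time-independent covariates $Z_i^j:=\kappa(1+1/L)q_0^{-1/2}(1+\varepsilon_i^j)$, and censor only at time $1$. For $\theta\in\mathbb R^p$, let $P_\theta$ be the law of the sample when the $i$-th hazard is the constant $e^{g_i}$, where $g_i:=\sqrt{L/(nq_0)}\,\theta^\top\varepsilon_i$. This is the Cox model with
\begin{equation}\label{sub}
\beta_0=\frac{\sqrt{L/n}}{\kappa(1+1/L)}\,\theta,\qquad\Lambda_0(t)=t\exp\Big(-\sqrt{L/(nq_0)}\sum_j\theta_j\Big).
\end{equation}
Let $\mathcal H_n$ be the set of $\theta\in(\{0\}\cup A_p)^p$ with at most $S$ non-zero entries. In this section, put
\begin{gather*}
\zeta_j:=\frac{\sum_i(D_i-X_i)\varepsilon_i^j}{\sqrt{nq_0L}},\qquad
\mathcal E:=\Big\{\Big|\frac{\sum_i(D_i-X_i)^2}{nq_0}-1\Big|\le n^{-1/4}\Big\},\\
\ell_x(w):=p^{xw-x^2/2},\qquad dP_\theta':=1_{\mathcal E}\prod_j\ell_{\theta_j}(\zeta_j)\,dP_0 .
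\end{gather*}
Write $\bar P$ and $\bar E$ for probability and expectation under $P_0$ given all $(X_i,D_i)$. Under $\bar P$, the $\zeta_j$ are i.i.d.\ weighted sums of signs. The expansion of $\log\cosh$ and Hoeffding's inequality give, on $\mathcal E$,
\begin{equation}\label{signs}
\sup_{|x|\le L}|\bar E\ell_x(\zeta_1)-1|\lesssim n^{-1/4},\qquad\bar P(|\zeta_1|>w)\le2p^{-(1-n^{-1/4})w^2/2}.
\end{equation}

\begin{lem}\label{product}
For large $n$, $P_\theta\in\cP_n(a)$ for all $\theta\in\mathcal H_n$. Moreover,
\[
\sup_{\theta\in\mathcal H_n}\|P_\theta-P_\theta'\|\to0,\qquad\int_{\mathcal H_n^c}(1+\|P_\theta'\|)\,d\mu^{\otimes p}(\theta)\to0
\]
for any probability measures $\mu$ on $\{0\}\cup A_p$ with $\mu(A_p)=S/(2p)$.
\end{lem}
\begin{proof}
Since $\|\beta_0\|_1\lesssim\delta_n$, conditions $(i)$ and $(iii)$ of the class hold. At $\theta=0$, $I=\kappa^2(1+1/L)^2\Id$. For $\theta\in\mathcal H_n$, each entry changes by $\lesssim\delta_n$. By independence, an off-diagonal entry remains zero unless both indices lie in $T_0$. The change in the norm $\|\cdot\|_{\rm r}$ is thus $\lesssim S\delta_n$, which is $o(1/L)$. This gives $(ii)$.

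The log-likelihood ratio is
\[
\log\frac{dP_\theta}{dP_0}=L\theta^\top\zeta-\sum_iX_i(e^{g_i}-1-g_i).
\]
Under $P_\theta$, the conditional means of $X_i$ and $(D_i-X_i)^2$ given $\varepsilon_i$ are both $q_0+O(|g_i|)$. Hence $P_\theta(\mathcal E)\to1$. The last sum has mean $L\|\theta\|_2^2/2+O(nE|g_1|^3)$ and variance $O(nEg_1^4)$. Both error terms are $\lesssim S^{3/2}/\sqrt n$. So $dP_\theta'/dP_\theta\to1$ in $P_\theta$-probability, uniformly on $\mathcal H_n$. By (\ref{signs}) and (\ref{small}), $\|P'_\theta\|\to1$ uniformly as well. Scheff\'e's argument gives the first limit.

Under $\mu^{\otimes p}$, $|T_0|$ is binomial with mean $S/2$, so $\mu^{\otimes p}(\mathcal H_n^c)\to0$. Also, $\|P_\theta'\|\le(1+1/S)^{|T_0|}$ has a bounded second moment. The Cauchy--Schwarz inequality gives the second limit.
\end{proof}

\subsection{The sharpness of the thresholds}
The infima below are over all estimators, including randomized ones.
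\begin{thm}\label{lower}
Let Assumption \ref{growth} hold, $a>0$ and $\rho<\bar\rho(a)$. Then
\[
\liminf_{n\to\infty}\inf_{\hat\Lambda}\sup_{P\in\cP_n(a)}P\big(|\hat\Lambda(1)-\Lambda_0(1)|>p^\rho/\sqrt n\big)\ge\frac12 .
\]
In particular, if $a<a_*$, no estimator satisfies $\hat\Lambda(1)-\hat\Lambda^o(1)=O_p(\sqrt{S/n})$ uniformly over $\cP_n(a)$.
\end{thm}
\begin{proof}
Suppose first that $\bar\rho(a)=\alpha/2$. Take two vectors $\theta$ with a common support of size $S$, on which they equal $2a$ and $2a+p^\rho/S$ respectively. The Kullback--Leibler divergence between the two laws is at most $CLp^{2\rho}/S\to0$. By (\ref{sub}), the values of $\Lambda_0(1)$ differ by at least $c\sqrt Lp^\rho/\sqrt n$. This proves the bound in this case.

Otherwise, we may increase $\rho$ so that Lemma \ref{dual} applies. Choose a symmetric grid in $A_p$ with $O(L^2)$ points and mesh at most $1/L$, containing the four endpoints. Let $\pi$ be $|\Delta|$ plus the uniform measure of mass $S/2-\|\Delta\|$ on this grid. Let $\mu_\pm$ equal $(\pi\pm\Delta)/p$ on $A_p$, with the remaining mass $1-S/(2p)$ at zero. Put $f_\pm:=\int\ell_x\,\mu_\pm(dx)$. Then
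\[
f_+(w)+f_-(w)\ge L^{-3}p^{m(w)-1+w^2/2},\qquad|f_+(w)-f_-(w)|\le2p^{m(w)/2-1+w^2/2-\epsilon}.
\]
It follows that $(\sqrt{f_+}-\sqrt{f_-})^2\le4L^3p^{-1-2\epsilon+w^2/2}$. We use this for $|w|\le3L$, and we use $f_\pm(w)\le p^{w^2/3}$ for $|w|>3L$. Integration against the tail bound in (\ref{signs}) gives, uniformly on $\mathcal E$,
\[
\bar E\{\sqrt{f_+(\zeta_1)}-\sqrt{f_-(\zeta_1)}\}^2=o(1/p).
\]
Also, $\bar Ef_\pm(\zeta_1)=1+o(1/p)$ by (\ref{signs}) and (\ref{small}). Thus the two measures $\int P_\theta'\,d\mu_\pm^{\otimes p}$, whose densities are $1_{\mathcal E}\prod_jf_\pm(\zeta_j)$, have masses and Hellinger affinity tending to one. By Lemma \ref{product}, the mixtures of $P_\theta$ under $\mu_\pm^{\otimes p}$ conditioned on $\mathcal H_n$ are at total variation distance $o(1)$.

Under $\mu_\pm^{\otimes p}$, $\sum_j\theta_j$ has mean $\pm\int x\,d\Delta$ and variance at most $SL^2=o(p^{2\rho})$. By (\ref{sub}), $\pm\{1-\Lambda_0(1)\}>p^\rho/\sqrt n$ with prior probability tending to one. The sign of $1-\hat\Lambda(1)$ is a test between the two mixtures, and its two error probabilities add up to at least $1-o(1)$. This proves the bound.

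If $a<a_*$, then $\bar\rho(a)>\alpha/2$, and the last assertion follows from Lemma \ref{oracle}.
\end{proof}
The two priors differ in the value of $\sum_j\beta_0^j$. Hence the same proof shows that, for $a<a_*$, no estimator satisfies the first conclusion of Theorem \ref{beta} with $v=(1,\dots,1)^\top$.

\begin{thm}\label{noselection}
Under Assumption \ref{growth}, if $a<\sqrt2+\sqrt{2\alpha}$, then every selector $\hat T_n$ satisfies $\inf_{P\in\cP_n(a)}P(\hat T_n=T_0)\to0$.
\end{thm}
\begin{proof}
Take $b$ with $\max(a,\sqrt2)<b<\sqrt2+\sqrt{2\alpha}$. Let $\mu$ put mass $\epsilon:=S/(2p)$ at $b$ and the rest at zero. By Lemma \ref{product}, the probability of correct selection, averaged over $\mu^{\otimes p}$ conditioned on $\mathcal H_n$, is at most
\[
o(1)+E_0\Big[1_{\mathcal E}\big(\bar E\max\{1-\epsilon,\epsilon\ell_b(\zeta_1)\}\big)^p\Big].
\]
The choice of $b$ allows us to fix $\tau$ with $(b^2+a_0^2)/(2b)<\tau<\sqrt2$. For large $p$, $\epsilon\ell_b(w)\ge1$ whenever $w>\tau$. By the first part of (\ref{signs}) and the G\"artner--Ellis theorem, $\bar P(\zeta_1>\tau)=p^{-\tau^2/2+o(1)}$ uniformly on $\mathcal E$. Writing the maximum as the sum minus the minimum, we get
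\[
\bar E\max\{1-\epsilon,\epsilon\ell_b(\zeta_1)\}\le1+o(1/p)-p^{-\tau^2/2+o(1)}.
\]
Since $\tau^2<2$, the $p$-th power tends to zero.
\end{proof}
Thus, for $a_*<a<\sqrt2+\sqrt{2\alpha}$, the conclusions of Theorems \ref{beta} and \ref{breslow} hold over a class on which no method has variable selection consistency.

\end{document}
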